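\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem*{lemma*}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dheps}[3]{\mathrm{D}_{\mathrm{H}}^{#3}\left(#1 \,\middle\|\, #2\right)}
\newcommand{\Iheps}[3]{\mathrm{I}^{#3}_{\mathrm{H}}\left(#1:#2\right)}

\begin{document}

\title{A telescoping decoder for entanglement assisted communication over finite compound quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit one-shot entanglement assisted classical communication over an unknown member of a list of $s$ finite dimensional quantum channels. Anshu, Jain and Warsi proved a near optimal achievability theorem for this task by building a union of projectors from Jordan's lemma and then applying the Hayashi-Nagaoka inequality. We prove their theorem, with better parameters, without either step. The receiver adds up his hypothesis tests and measures the successive differences of the resolvents of the partial sums. Beyond the spectral theorem, the analysis needs only that matrix inversion reverses the order on positive definite matrices. With the minimax theorem in addition, the loss that depends on $s$ falls to $\log s$ bits, and the coefficient of $\log s$ is optimal. For an informed sender, the same decoder meets the known converse up to $\log s+2\log\frac1\eta$ bits, at the price of an extra error $2\eta$.
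\end{abstract}

\section{Introduction}

A code is usually designed for one channel. If the noise is only partly known, it has to work for every channel in a list of candidates. Such a list is called a compound channel, and its classical theory goes back to \cite{Blackwell59,Wolfowitz59}. Here the list consists of finite dimensional quantum channels $\cN^{(1)}_{A\to B},\ldots,\cN^{(s)}_{A\to B}$. The sender Alice and the receiver Bob share entanglement, and Alice wishes to convey a classical message. The capacity in the asymptotic and i.i.d.\ setting was found in \cite{BertaGW17,BocheJK17}.

A single use of the channel was treated by Anshu, Jain and Warsi \cite{AJWcompound}, in terms of the hypothesis testing mutual information $\mathrm{I}^{\eps}_{\mathrm H}$ (Definition \ref{def:ih}). Their main result \cite[Theorem 1]{AJWcompound} is that, for all $\eps,\eta\in(0,1)$, one can send $R$ bits with error at most $\eps+3\eta$ provided that
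\begin{equation}
\label{eq:ajw}
R\leq \max_{\psi_{AA'}}\min_{i\in[1:s]}\Iheps{B}{A'}{\eps}_{\cN^{(i)}(\psi_{AA'})}-2\log(2s)\cdot\log\frac{6\log(2s)}{\eta}-\log\frac{4s}{\eps},
\end{equation}
where the maximum runs over pure states. They also derive from \cite{MatthewsW14} that no code with error $\eps$ exceeds the first term. The purpose of this paper is to give a short and elementary proof of their achievability theorem.

\vspace{0.1in}

\noindent{\bf Earlier approaches:} The protocol of \cite{AJWcompound} uses position-based coding \cite{AJWposition}, in which Bob must find which of his registers is correlated with the channel output. Each candidate channel gives him a test for each register. These tests need not commute, and the proof deals with this in two stages.

The first stage merges the $s$ tests for one register into a single test. In \cite{AJWcompound}, the tests are chosen by the minimax theorem, dilated to projectors by Neumark's theorem, and joined in pairs along a binary tree using Jordan's lemma. Sen \cite{Sen18} obtained a better union by tilting the subspaces inside a larger space and taking their span. One can also project onto the large eigenvalues of the sum of the tests. This idea appears in the quantum OR lemma of Harrow, Lin and Montanaro \cite{HarrowLM17}, and in a form with small additive loss in the work of B\u{a}descu and O'Donnell \cite{BadescuO20}.

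The second stage turns the merged tests, one for each message, into a measurement. In \cite{AJWcompound} this is the square root measurement, analyzed by the Hayashi-Nagaoka inequality \cite{HayashiN03}. The alternatives are sequential decoding with a quantum union bound \cite{Sen11,Gao15,ODonnellV21}, and the pretty good measurement with Cheng's trace inequality \cite{Cheng23}. Cheng's argument is very short for a known channel. However, running it on the uniform average of the $s$ channels controls the worst error only up to a factor $s$, which does not give Equation \eqref{eq:ajw}.

The shortest proof that we can assemble from earlier work therefore has two separate estimates, one for a spectral projector and one for a decoder. Among recent works, Wilde \cite{Wilde26} combines tilting with Cheng's inequality for multiple access channels. Watanabe, Matsuura and Takagi \cite{WatanabeMT26} simplify the proof of the asymptotic compound capacity using universal symmetric states, a method that relies on the i.i.d.\ structure.

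\vspace{0.1in}

\noindent{\bf Our results:} We keep the position-based encoding and replace both stages by one formula.

\vspace{0.1in}

\noindent\emph{A telescoping measurement:} A union is needed above because a sum of tests may exceed the identity, whereas the Hayashi-Nagaoka inequality and the quantum union bound require a test for the correct message. The following measurement (Lemma \ref{lem:tele}) accepts arbitrary positive semi-definite operators, so the plain sum can be used.

\begin{lemma*}[Informal]
For $S_1,\ldots,S_K\succeq0$ and $\eta>0$, the operators
$$\Omega_m=\Big(\id+\frac1\eta\sum_{k<m}S_k\Big)^{-1}-\Big(\id+\frac1\eta\sum_{k\leq m}S_k\Big)^{-1}$$
are elements of a POVM, and $\Omega_m\succeq T-\eta\id-\frac1\eta\sum_{k<m}S_k$ for every test $T\preceq S_m$.
\end{lemma*}

The proof consists of two scalar inequalities and the monotonicity of the inverse. Ordering the messages, so that the elements telescope and only earlier messages cause errors, is an idea from sequential decoding \cite{GiovannettiLM10,Sen11}, where the elements are products of projectors. Resolvents occur in the decoder of Beigi and Tomamichel \cite{BeigiT23}, which is a derivative of the matrix logarithm at the sum over all messages. We are not aware of an earlier use of the measurement above.

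\vspace{0.1in}

\noindent\emph{One-shot achievability:} Theorem \ref{thm:main} gives a code with error $\eps+2\eta$, with the two subtracted terms of Equation \eqref{eq:ajw} replaced by $2\log\frac s\eta$. This implies \cite[Theorem 1]{AJWcompound} for every $s$, $\eps$ and $\eta$. The proof rests on Fact \ref{fact:inverse} and Lemma \ref{lem:tele} alone. It uses no minimax theorem, dilation, union of projectors or earlier decoding inequality.

If the minimax theorem is allowed, the loss becomes $\log s+2\log\frac1\eta$ (Corollary \ref{cor:sharp}), and the coefficient of $\log s$ cannot be lowered. The same dependence on $s$ also follows from Sen's union, so what we contribute here is the proof. We do not claim the best dependence on $\eta$: for one known channel, \cite{Cheng23} loses only $\log\frac1\eta$.

\vspace{0.1in}

\noindent\emph{Informed sender:} Suppose that Alice, but not Bob, knows which of the $s$ channels acts. Theorem \ref{thm:informed} achieves the converse bound for error $\eps$, less $\log s+2\log\frac1\eta$ bits, with error $\eps+2\eta$. A near optimal one-shot bound for this case was left open in \cite{AJWcompound}.

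\section{Preliminaries}

All Hilbert spaces are finite dimensional, logarithms have base $2$, and $[1:n]=\{1,\ldots,n\}$. Subscripts name registers, and dropping a register from the subscript of a state means tracing it out. Operators and channels act as the identity on registers that are not mentioned. We write $X\preceq Y$ when $Y-X$ is positive semi-definite. A \emph{test} is an operator $T$ with $0\preceq T\preceq\id$. A POVM is a family of positive semi-definite operators with sum $\id$.

\begin{definition}
\label{def:ih}
Let $\eps\in(0,1)$. The hypothesis testing divergence of two states is
$$\dheps{\rho}{\sigma}{\eps}:=-\log\min\left\{\Tr[T\sigma]:\ T\text{ is a test},\ \Tr[T\rho]\geq1-\eps\right\}.$$
For a state $\rho_{BA'}$, following \cite{MatthewsW14,AJWcompound}, we set
$$\Iheps{B}{A'}{\eps}_{\rho}:=\min_{\sigma_B}\dheps{\rho_{BA'}}{\sigma_B\otimes\rho_{A'}}{\eps},$$
where $\sigma_B$ ranges over all states on $B$.
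\end{definition}

The following fact is standard.

\begin{fact}
\label{fact:inverse}
If $X$ is positive definite and $X\preceq Y$, then $Y^{-1}\preceq X^{-1}$.
\end{fact}
\begin{proof}
All eigenvalues of $X^{-1/2}YX^{-1/2}$ are at least $1$, so its inverse satisfies $X^{1/2}Y^{-1}X^{1/2}\preceq\id$. Multiply by $X^{-1/2}$ on both sides.
\end{proof}

\section{A telescoping measurement}

Given classical events $E_1,\ldots,E_K$, one may report the first that occurs. The indicator of the report $m$ is the indicator that none of $E_1,\ldots,E_{m-1}$ occurs, minus the indicator that none of $E_1,\ldots,E_m$ occurs. We replace the indicator of `none' by $(1+x/\eta)^{-1}$, where $x$ counts the events that occur. By Fact \ref{fact:inverse}, this function is still decreasing when the count is an operator.

\begin{lemma}
\label{lem:tele}
Let $S_1,\ldots,S_K\succeq0$ and $\eta>0$. Put $Q_0:=\id$, and for $m\in[1:K]$ put
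$$Q_m:=\Big(\id+\frac1\eta\sum_{k\leq m}S_k\Big)^{-1},\qquad \Omega_m:=Q_{m-1}-Q_m.$$
Then $\{\Omega_1,\ldots,\Omega_K,Q_K\}$ is a POVM. For every $m\in[1:K]$ and every test $T\preceq S_m$,
\begin{equation}
\label{eq:tele}
\id-\Omega_m\preceq(\id-T)+\eta\id+\frac1\eta\sum_{k<m}S_k.
\end{equation}
\end{lemma}
\begin{proof}
Fact \ref{fact:inverse} gives $Q_0\succeq Q_1\succeq\cdots\succeq Q_K\succeq0$. Hence the listed operators are positive semi-definite, and their sum telescopes to $Q_0=\id$.

Now write $\id-\Omega_m=(\id-Q_{m-1})+Q_m$. Since $1-\frac1{1+x}\leq x$ for $x\geq0$, we have
$$\id-Q_{m-1}\preceq\frac1\eta\sum_{k<m}S_k.$$
For the other term,
$$Q_m\overset{a}{\preceq}\Big(\id+\frac1\eta T\Big)^{-1}\overset{b}{\preceq}(\id-T)+\eta\id.$$
Here $a$ is Fact \ref{fact:inverse}, as $T\preceq S_m\preceq\sum_{k\leq m}S_k$. Step $b$ is the inequality $\frac{\eta}{\eta+x}\leq1-x+\eta$ for the eigenvalues $x\in[0,1]$ of $T$, which holds because $(\eta+x)(1-x+\eta)=\eta+\eta^2+x(1-x)$. Adding the two bounds gives Equation \eqref{eq:tele}.
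\end{proof}

\noindent{\bf Remark:} The measurement does not depend on $T$. If $S_m$ is a sum of $s$ tests, then Equation \eqref{eq:tele} holds for each of them at once. This is what takes the place of the union of projectors.

\section{Communication over compound quantum channel}

\begin{definition}
\label{def:code}
An $(R,\eps)$-entanglement assisted code for $\{\cN^{(i)}_{A\to B}\}_{i=1}^s$ has $K=\lceil2^R\rceil$ messages and is specified by the following objects, none of which depends on $i$.
\begin{itemize}
\item A pure state on registers $E_AE_B$, with $E_A$ held by Alice and $E_B$ by Bob.
\item For each message $m\in[1:K]$, an encoding channel from $E_A$ to $A$.
\item A POVM on $BE_B$, whose outcome is Bob's guess.
\end{itemize}
For every $m$ and every $i$, when $m$ is encoded and $\cN^{(i)}$ acts, the guess must differ from $m$ with probability at most $\eps$.
\end{definition}

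\subsection*{Achievability result}

\begin{theorem}
\label{thm:main}
Let $\{\cN^{(i)}_{A\to B}\}_{i=1}^s$ be quantum channels, let $\eps,\eta\in(0,1)$, and let $\psi_{AA'}$ be a pure state. Write $\rho^{(i)}_{BA'}:=\cN^{(i)}_{A\to B}(\psi_{AA'})$. An $(R,\eps+2\eta)$-entanglement assisted code for these channels exists whenever
\begin{equation}
\label{eq:rate}
R\leq\min_{i\in[1:s]}\Iheps{B}{A'}{\eps}_{\rho^{(i)}}-2\log\frac s\eta.
\end{equation}
In particular, an $(R,\eps+3\eta)$-entanglement assisted code exists whenever Equation \eqref{eq:ajw} holds.
\end{theorem}

\noindent\emph{Outline of the protocol:} As in \cite{AJWposition,AJWcompound}, each message has its own copy of $\psi_{AA'}$, and Alice transmits her half of the chosen copy. For each copy, Bob adds up the tests that belong to the $s$ channels. He then performs the measurement of Lemma \ref{lem:tele} for these sums.

\begin{proof}[Proof of Theorem \ref{thm:main}]
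Let $K:=\lceil2^R\rceil$, and define $\beta$ by $-\log\beta=\min_i\Iheps{B}{A'}{\eps}_{\rho^{(i)}}$. As $K-1\leq2^R$, Equation \eqref{eq:rate} gives $(K-1)s^2\beta\leq\eta^2$. Let $\sigma_B:=\frac1s\sum_i\rho^{(i)}_B$, and note that $\rho^{(i)}_{A'}=\psi_{A'}$. By Definition \ref{def:ih}, for each $i$ there is a test $T^{(i)}_{BA'}$ with
\begin{equation}
\label{eq:tests}
\Tr\big[T^{(i)}\rho^{(i)}_{BA'}\big]\geq1-\eps,\qquad\Tr\big[T^{(i)}(\sigma_B\otimes\psi_{A'})\big]\leq\beta.
\end{equation}
Set $S:=\sum_jT^{(j)}$. Since $\rho^{(i)}_B\preceq s\sigma_B$, we obtain
\begin{equation}
\label{eq:sum}
\Tr\big[S(\rho^{(i)}_B\otimes\psi_{A'})\big]\leq s^2\beta\qquad\text{for all }i.
\end{equation}

\noindent{\bf Encoding:} The shared state is $\psi_{A_1A'_1}\otimes\cdots\otimes\psi_{A_KA'_K}$, and Bob has the primed registers. To send $m$, Alice feeds $A_m$ into the channel.

\vspace{2mm}

\noindent{\bf Decoding:} Let $S_k$ be the operator $S$ acting on $BA'_k$. Bob measures $BA'_1\cdots A'_K$ with the POVM that Lemma \ref{lem:tele} assigns to $S_1,\ldots,S_K$ and $\eta$. He guesses $m$ on the outcome $\Omega_m$, and the outcome $Q_K$ is counted as an error.

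\vspace{2mm}

\noindent{\bf Probability of error:} Suppose that $m$ is sent and $\cN^{(i)}$ acts, and let $\Theta$ be Bob's state. Its marginal on $BA'_m$ is $\rho^{(i)}_{BA'}$, and its marginal on $BA'_k$ is $\rho^{(i)}_B\otimes\psi_{A'}$ for $k\neq m$. Therefore
\begin{align*}
\Tr[(\id-\Omega_m)\Theta]
&\overset{a}{\leq}\Tr\big[(\id-T^{(i)}_{BA'_m})\Theta\big]+\eta+\frac1\eta\sum_{k<m}\Tr[S_k\Theta]\\
&\overset{b}{\leq}\eps+\eta+\frac{(K-1)s^2\beta}{\eta}\ \leq\ \eps+2\eta,
\end{align*}
where $a$ is Lemma \ref{lem:tele} for the test $T^{(i)}_{BA'_m}\preceq S_m$, and $b$ uses Equations \eqref{eq:tests} and \eqref{eq:sum}. This proves the first assertion.

For the second, let $\ell:=\log(2s)\geq1$. The amount subtracted in Equation \eqref{eq:ajw} is
$$2\ell\log\frac{6\ell}{\eta}+\log\frac{4s}{\eps}\ \geq\ 2\ell+2\ell\log\frac1\eta\ \geq\ 2+2\log\frac s\eta.$$
So Equation \eqref{eq:ajw} implies Equation \eqref{eq:rate} for some pure state $\psi_{AA'}$.
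\end{proof}

The proof of \cite[Theorem 1]{AJWcompound} is now complete. The rest of the paper contains refinements.

\subsection*{The dependence on $s$}

One factor of $s$ in Equation \eqref{eq:sum} comes from the average state $\sigma_B$. It can be saved by choosing the tests as in \cite[Lemma 1]{AJWcompound}, whose argument we recall.

\begin{fact}
\label{fact:minimax}
For every state $\rho_{BA'}$ and $\eps\in(0,1)$, there is a test $T$ with $\Tr[T\rho_{BA'}]\geq1-\eps$ such that $\Tr[T(\sigma_B\otimes\rho_{A'})]\leq2^{-\Iheps{B}{A'}{\eps}_\rho}$ for all states $\sigma_B$.
\end{fact}
\begin{proof}
The minimax theorem \cite{vonNeumann28} states that $\min_x\max_yf(x,y)=\max_y\min_xf(x,y)$ for a real bilinear function $f$ on a product of two nonempty, compact, convex sets of finite dimension. Apply it to $\Tr[T(\sigma_B\otimes\rho_{A'})]$, minimizing over tests with $\Tr[T\rho_{BA'}]\geq1-\eps$ and maximizing over states $\sigma_B$. The max-min equals $2^{-\Iheps{B}{A'}{\eps}_\rho}$, so a test that attains the min-max has the stated property.
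\end{proof}

\begin{corollary}
\label{cor:sharp}
Theorem \ref{thm:main} remains true if $2\log\frac s\eta$ in Equation \eqref{eq:rate} is replaced by $\log s+2\log\frac1\eta$.
\end{corollary}
\begin{proof}
Take $T^{(i)}$ from Fact \ref{fact:minimax} applied to $\rho^{(i)}_{BA'}$. Then Equation \eqref{eq:sum} holds with $s\beta$ in place of $s^2\beta$, and the new bound on $R$ gives $(K-1)s\beta\leq\eta^2$. The protocol and the error estimate are otherwise unchanged.
\end{proof}

\noindent{\bf Optimality of the $\log s$ term:} We use the Pauli example from \cite{AJWcompound}. Let the channels be the conjugations by the $s=4^n$ Pauli operators on $n$ qubits, and let $\psi_{AA'}$ be maximally entangled. Each $\rho^{(i)}_{BA'}$ is then pure and maximally entangled. Used as a test, it accepts itself with certainty and accepts every $\sigma_B\otimes\psi_{A'}$ with probability $4^{-n}$. Thus $\min_i\Iheps{B}{A'}{\eps}_{\rho^{(i)}}\geq\log s$.

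On the other hand, a code with $K$ messages and error $\eps'<1$ on each channel has error at most $\eps'$ on their average, which is completely depolarizing. Bob's state is then independent of the message, so $K(1-\eps')\leq1$. For fixed $\eps,\eta$ with $\eps+2\eta<1$, letting $n$ grow shows that the coefficient of $\log s$ in Corollary \ref{cor:sharp} cannot be made smaller than $1$.

\section{The case of informed sender}

A code with an \emph{informed sender} is as in Definition \ref{def:code}, except that the encoding channels may depend on $i$. The shared state and Bob's POVM still may not.

Matthews and Wehner \cite{MatthewsW14} showed that an entanglement assisted code for one channel $\cN_{A\to B}$, with $K$ messages and error $\eps\in(0,1)$, satisfies $\log K\leq\max_{\psi}\Iheps{B}{A'}{\eps}_{\cN(\psi)}$, where $\psi_{AA'}$ ranges over pure states. A code with an informed sender gives such a code for each $i$. Hence every $(R,\eps)$-entanglement assisted code with an informed sender obeys
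\begin{equation}
\label{eq:converse}
R\leq\min_{i\in[1:s]}\max_{\psi_{AA'}}\Iheps{B}{A'}{\eps}_{\cN^{(i)}(\psi_{AA'})}.
\end{equation}

\begin{theorem}
\label{thm:informed}
Let $\{\cN^{(i)}_{A\to B}\}_{i=1}^s$ be quantum channels, let $\eps,\eta\in(0,1)$, and let $\psi^{(1)}_{AA'},\ldots,\psi^{(s)}_{AA'}$ be pure states. Write $\rho^{(i)}_{BA'}:=\cN^{(i)}_{A\to B}(\psi^{(i)}_{AA'})$. An $(R,\eps+2\eta)$-entanglement assisted code with an informed sender exists whenever
$$R\leq\min_{i\in[1:s]}\Iheps{B}{A'}{\eps}_{\rho^{(i)}}-\log s-2\log\frac1\eta.$$
\end{theorem}
\begin{proof}
Define $K$ and $\beta$ as in the proof of Theorem \ref{thm:main}, so that now $(K-1)s\beta\leq\eta^2$. Let $T^{(j)}$ be the test given by Fact \ref{fact:minimax} for $\rho^{(j)}_{BA'}$.

\vspace{2mm}

\noindent{\bf Encoding:} We use the encoding of \cite[Theorem 3]{AJWcompound}. For each $k\in[1:K]$ and $j\in[1:s]$, the parties share a copy of $\psi^{(j)}$ on registers $A_{k,j}A'_{k,j}$. Given the message $m$ and the index $i$, Alice transmits $A_{m,i}$.

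\vspace{2mm}

\noindent{\bf Decoding:} Bob uses the POVM of Lemma \ref{lem:tele} for $S_k:=\sum_jT^{(j)}_{BA'_{k,j}}$ and $\eta$.

\vspace{2mm}

\noindent{\bf Probability of error:} Let $\Theta$ be Bob's state for message $m$ and channel $i$. Its marginal on $BA'_{m,i}$ is $\rho^{(i)}_{BA'}$. For $k\neq m$, its marginal on $BA'_{k,j}$ is $\rho^{(i)}_B\otimes\psi^{(j)}_{A'}$, so $\Tr[S_k\Theta]\leq s\beta$ by Fact \ref{fact:minimax}. Lemma \ref{lem:tele}, for the test $T^{(i)}_{BA'_{m,i}}\preceq S_m$, gives
\[\Tr[(\id-\Omega_m)\Theta]\leq\eps+\eta+\frac{(K-1)s\beta}{\eta}\leq\eps+2\eta.\qedhere\]
\end{proof}

\noindent{\bf Remark:} Optimizing each $\psi^{(i)}$ separately gives the right hand side of Equation \eqref{eq:converse}, less $\log s+2\log\frac1\eta$. The bound in \cite[Theorem 3]{AJWcompound} has a further minimization over states on $A'$, because there the same merged test is applied to every register. Above, $T^{(j)}$ is applied only to copies of $\psi^{(j)}$, so this minimization does not arise.

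\subsection*{Conclusion}

For a finite compound quantum channel, the one-shot achievability theorem of \cite{AJWcompound} follows from position-based encoding and the monotonicity of the matrix inverse. One measurement handles both the unknown channel and the unknown message, so no union of projectors has to be constructed. Together with the minimax theorem, it meets the converse bounds for error $\eps$ up to $\log s+2\log\frac1\eta$ bits at error $\eps+2\eta$, whether or not the sender is informed. We have not determined the best dependence on $\eta$ when $s\geq2$.

\end{document}
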